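\documentclass{scrartcl}
\usepackage{amsmath}
\usepackage{amsfonts}
\newcommand{\bbbn}{{\mathbb N}}
\newcommand{\bbbr}{{\mathbb R}}
\newtheorem{defi}{Definition}[section]
\newtheorem{theo}[defi]{Theorem}
\newtheorem{lemm}[defi]{Lemma}
\newtheorem{rema}[defi]{Remark}
\newenvironment{proof}[1][Proof]{\noindent \emph{#1.} }{\hfill \ %
    \vrule width 0.5em height 0.5em depth 0em\par\medskip}
\title{Solving hierarchically regular simple ${\mathcal H}$-matrix systems
  by substitution and correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\begin{abstract}
\noindent
A simple ${\mathcal H}$-matrix is built from dense blocks of a fixed
size by repeatedly joining two diagonal blocks with off-diagonal blocks of
rank at most one.
B\"orm and G\"ordes proved that, if the matrix and all diagonal blocks
of this hierarchy are regular, a system of dimension $n$ can be solved
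\emph{exactly} in ${\mathcal O}(n\log n)$ arithmetic operations after a
setup of ${\mathcal O}(n\log^2 n)$ operations.

We give a short proof with the same assumptions and the same explicit
constants.
Following Stewart's treatment of block Hessenberg systems, we drop the
upper right block and use forward substitution.
The error is always a multiple of one fixed vector, and the same
substitution computes this vector.
Neither a Schur complement nor a coupled auxiliary system is needed.
\end{abstract}

\section{Introduction}

The model format of the theory of hierarchical matrices \cite{HA99}
is obtained by recursive bisection, with both off-diagonal blocks
stored in low-rank form at every step.
It is now often called the HODLR format.
Inversion can increase the ranks of the blocks, so an exact solver
should represent the inverse implicitly.

B\"orm and G\"ordes \cite{BOGO14} constructed such a solver for blocks
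of rank one, assuming that the matrix and all diagonal blocks of the
hierarchy are regular.
For a fixed size of the smallest blocks, it takes
${\mathcal O}(n\log^2 n)$ operations once and ${\mathcal O}(n\log n)$
operations for each right-hand side.
Their proof starts from a block $LU$ factorization and applies the
Sherman-Morrison formula \cite{SHMO50} to the Schur complement.
Each diagonal block that is subdivided carries two auxiliary vectors and
two scalars, and one of the vectors has to be computed by a second
solver for adjoint systems.

The simplest earlier proof that we know regards the matrix as a
low-rank perturbation of its block \emph{diagonal}.
This approach is used by Kong, Bremer and Rokhlin \cite{KOBRRO11},
Ambikasaran and Darve \cite{AMDA13}, and Aminfar, Ambikasaran and Darve
\cite{AMAMDA16}.
Chen and Martinsson \cite[Section~III]{CHMA22} give a concise account,
and \cite{MAON25} is a recent survey.
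For blocks of rank one, the perturbation has rank two.
One computes two auxiliary vectors, assembles a $2\times 2$ matrix
coupling the two halves, checks or assumes that it is regular, factors
it, and applies the matrix version of the Woodbury identity.

Only one of the two off-diagonal blocks is an obstacle, however, since
a block \emph{triangular} system can be solved by substitution.
If we treat only the upper right block as a perturbation, the coupled
system disappears.
Correctness follows by subtracting a multiple of one vector equation
from another, and the setup for a block is a single call to the
substitution routine that the solver uses anyway.
Counting operations gives exactly the bounds of
\cite[Lemmas~3.1 and~3.2]{BOGO14}, including the one for adjoint systems.
The structure of the lower left blocks enters only this count.

The device is not ours.
Stewart \cite{ST95} solves block Hessenberg systems by recursively
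removing the one block that prevents a triangular splitting and
repairing the result with a precomputed ``patch'' matrix, and the repair
is an instance of the Sherman-Morrison formula.
Our contribution is the observation that this recursion carries over to
simple ${\mathcal H}$-matrices and proves the full result of
\cite{BOGO14}.
We are not aware of an earlier proof along these lines.
The argument below does not rely on any of the cited results.

\section{Matrix structure and triangular splitting}

We work in the setting of \cite{BOGO14}.
Fix $n_0\in\bbbn$ and let $n_\ell:=2^\ell n_0$.
A star denotes the adjoint, i.e., the transpose, and ``regular'' means
invertible.

\begin{defi}[Simple ${\mathcal H}$-matrix]
The set ${\mathcal H}_0$ consists of all real $n_0\times n_0$ matrices.
For $\ell\geq 1$, the set ${\mathcal H}_\ell$ consists of the matrices
\begin{equation}\label{format}
  A = \begin{pmatrix}
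    A_1 & a_1 b_1^*\\
    a_2 b_2^* & A_2
  \end{pmatrix},\qquad
  A_1,A_2\in{\mathcal H}_{\ell-1},\quad
  a_1,a_2,b_1,b_2\in\bbbr^{n_{\ell-1}}.
\end{equation}
These matrices are always given in this recursive representation.
\end{defi}

\begin{defi}[Hierarchical regularity]
A matrix in ${\mathcal H}_0$ is \emph{hierarchically regular} if it is
regular.
The matrix (\ref{format}) is \emph{hierarchically regular} if it is
regular and both $A_1$ and $A_2$ are hierarchically regular.
\end{defi}

An operation is an exact addition, subtraction, multiplication or
division.
Throughout, $\widehat C_0$ and $C_0$ are constants such that a regular
matrix in ${\mathcal H}_0$ can be \emph{prepared} in at most
$\widehat C_0 n_0^3$ operations, after which a system with this matrix
or its adjoint takes at most $C_0 n_0^2$ operations.
Gaussian elimination with pivoting provides such constants.
We will prove the following result.

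\begin{theo}[B\"orm and G\"ordes]
\label{th:main}
Let $A\in{\mathcal H}_\ell$ be hierarchically regular.
After a setup that depends only on $A$ and takes at most
\begin{equation*}
  P_\ell := \bigl(\widehat C_0 n_0^2 + (C_0 n_0-1)\ell
                  + 3\ell^2\bigr) n_\ell
\end{equation*}
operations, each of the systems $Ax=z$ and $A^*x=z$ can be solved
exactly, for any $z\in\bbbr^{n_\ell}$, in at most
\begin{equation*}
  S_\ell := (C_0 n_0 + 6\ell) n_\ell
\end{equation*}
operations.
\end{theo}

Let $\ell\geq 1$, and let $A\in{\mathcal H}_\ell$ be hierarchically
regular.
Separating the upper right block gives
\begin{equation*}
  A = T + a b^*,\qquad
  T := \begin{pmatrix} A_1 & 0\\ a_2 b_2^* & A_2 \end{pmatrix},\quad
  a := \begin{pmatrix} a_1\\ 0 \end{pmatrix},\quad
  b := \begin{pmatrix} 0\\ b_1 \end{pmatrix}.
\end{equation*}
The block triangular matrix $T$ is regular because $A_1$ and $A_2$ are.
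The only auxiliary quantity that we store is
\begin{equation*}
  u_A := T^{-1} a.
\end{equation*}

\begin{lemm}[Correction]
\label{le:correction}
We have $1+b^*u_A\neq 0$, and the solution of $Ax=z$ is
\begin{equation}\label{correction}
  x = y - \frac{b^* y}{1+b^* u_A}\, u_A,
  \qquad\text{where } y := T^{-1} z.
\end{equation}
\end{lemm}
\begin{proof}
Applying $A=T+ab^*$ to $y$ and $u_A$ gives
\begin{equation}\label{two}
  A y = z + a\,(b^* y),\qquad
  A u_A = a\,(1+b^* u_A).
\end{equation}
If $1+b^*u_A$ were zero, the regularity of $A$ would force $u_A=0$ and
thus $1+b^*u_A=1$, a contradiction.
Now subtract $b^*y/(1+b^*u_A)$ times the second equation from the first.
\end{proof}

The adjoint system needs no further argument.
Writing (\ref{correction}) as a matrix identity and transposing it, we obtain
\begin{equation}\label{adjoint}
  A^{-1} = \Bigl(I - \frac{u_A b^*}{1+b^*u_A}\Bigr) T^{-1},\qquad
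  (A^*)^{-1} = (T^*)^{-1} \Bigl(I - \frac{b\, u_A^*}{1+b^*u_A}\Bigr).
\end{equation}

\section{Algorithm and operation count}

Figure~\ref{fi:algorithm} turns these formulas into procedures that
work in place on a vector $x$ with upper half $x_1$ and lower half $x_2$.
For $\ell\geq 1$, we call $A$ \emph{prepared} if $A_1$ and $A_2$ are
prepared and $u_A$ has been stored.
The stored vectors occupy $n_\ell$ numbers on each of the levels
$1,\ldots,\ell$.

\begin{figure}[ht]
\begin{tabbing}
\qquad\=\kill
{\bf procedure} forward($A$, {\bf var} $x$)\\
\> solve($A_1$, $x_1$);\quad
   $x_2\gets x_2-(b_2^*x_1)\,a_2$;\quad
   solve($A_2$, $x_2$)\\[1.5ex]
{\bf procedure} solve($A$, {\bf var} $x$)\\
\> forward($A$, $x$);\quad
   $\alpha\gets b^*x/(1+b^*u_A)$;\quad
   $x\gets x-\alpha u_A$\\[1.5ex]
{\bf procedure} setup($A$)\\
\> setup($A_1$);\quad setup($A_2$);\quad
   $u_A\gets a$;\quad forward($A$, $u_A$)\\[1.5ex]
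{\bf procedure} solveadj($A$, {\bf var} $x$)\\
\> $\alpha\gets u_A^*x/(1+b^*u_A)$;\quad
   $x_2\gets x_2-\alpha b_1$;\\
\> solveadj($A_2$, $x_2$);\quad
   $x_1\gets x_1-(a_2^*x_2)\,b_2$;\quad
   solveadj($A_1$, $x_1$)
\end{tabbing}
\caption{The procedures for $\ell\geq 1$.
  On level $0$, ``setup'', ``solve'' and ``solveadj'' are the given dense
  routines.
  The last procedure can be omitted if only $Ax=z$ is of interest.}
\label{fi:algorithm}
\end{figure}

An inner product of length $m$ takes $2m-1$ operations, and an update
$v\gets v-\alpha w$ of length $m$ takes $2m$.
Since the upper half of $b$ vanishes, inner products with $b$ have
length $n_\ell/2$.

\begin{lemm}[Solving]
\label{le:solving}
If $A\in{\mathcal H}_\ell$ is hierarchically regular and prepared, then
``solve'' replaces $x$ by $A^{-1}x$ and ``solveadj'' replaces $x$ by
$(A^*)^{-1}x$, each in at most $S_\ell$ operations.
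\end{lemm}
\begin{proof}
We use induction, starting from $S_0=C_0n_0^2$.
Let $\ell\geq 1$.
By the induction hypothesis, ``forward'' is block forward substitution
for $T$, so it replaces $x$ by $T^{-1}x$.
It consists of two recursive calls, an inner product of half length and
an update of half length, and takes at most
\begin{equation}\label{forward_cost}
  2S_{\ell-1}+2n_\ell
\end{equation}
operations.
The rest of ``solve'' is the correction (\ref{correction}).
It spends $2(n_\ell-1)+2=2n_\ell$ operations on $\alpha$ and $2n_\ell$
on the update, so the total is at most $2S_{\ell-1}+6n_\ell=S_\ell$.

The procedure ``solveadj'' evaluates the second formula in
(\ref{adjoint}).
Its first line spends $(2n_\ell-1)+(n_\ell-1)+2=3n_\ell$ operations on
$\alpha$ and $n_\ell$ on the update.
Its second line is block backward substitution for $T^*$, again with the
bound (\ref{forward_cost}), so the total is the same.
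\end{proof}

\begin{lemm}[Preparing]
\label{le:preparing}
If $A\in{\mathcal H}_\ell$ is hierarchically regular, then ``setup''
prepares $A$ in at most $P_\ell$ operations.
\end{lemm}
\begin{proof}
We use induction, starting from $P_0=\widehat C_0n_0^3$.
For $\ell\geq 1$, the recursive calls prepare $A_1$ and $A_2$ in at most
$2P_{\ell-1}$ operations.
Lemma~\ref{le:solving} then applies to $A_1$ and $A_2$, so ``forward''
computes $u_A=T^{-1}a$ in at most
\begin{equation*}
  2S_{\ell-1}+2n_\ell
  = (C_0n_0+6\ell-4)\,n_\ell
  = P_\ell-2P_{\ell-1}
\end{equation*}
further operations.
\end{proof}

This completes the proof of Theorem~\ref{th:main}.
The same argument covers the extension to rank $k$ indicated in
\cite[Remark~3.3]{BOGO14}, and it needs low rank on only one side of
the diagonal.

\begin{rema}[Generalization]
Fix $k$ and $n_0$.
On every level, let $a_1,b_1$ in (\ref{format}) have $k$ columns, and
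allow an arbitrary lower left block.
Let $A$ be hierarchically regular of dimension $n$, and let $W$ be the
total cost of multiplying every lower left block of the hierarchy by
one vector.
Then $Ax=z$ can be solved in $W+{\mathcal O}(n\log n)$ operations after a
setup of ${\mathcal O}((W+n\log n)\log n)$ operations.

Indeed, $u_A=T^{-1}a$ now has $k$ columns, and (\ref{two}) holds with the
$k\times k$ matrix $\sigma:=I+b^*u_A$ in place of $1+b^*u_A$.
If $\sigma v=0$, then $Au_Av=0$, so $u_Av=0$ and
$v=\sigma v-b^*u_Av=0$.
Hence $\sigma$ is regular, and $x=y-u_A\sigma^{-1}b^*y$.
We factor $\sigma$ during the setup.
A solve uses each lower left block once and spends ${\mathcal O}(n)$
further operations per level.
The diagonal blocks on one level are disjoint, so the setup for this
level costs at most as much as $k$ solves with $A$, plus
${\mathcal O}(n)$ operations to form and factor the matrices $\sigma$
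or, on level $0$, to prepare the dense blocks.

If the lower left blocks are also given by factors with $k$ columns,
then $W={\mathcal O}(n\log n)$, and we recover the orders
${\mathcal O}(n\log n)$ and ${\mathcal O}(n\log^2 n)$.
\end{rema}

Our aim has been a simple proof, and we claim no practical advantage.
The solver based on the block diagonal has the smaller leading term
$4\ell n_\ell$ for rank one \cite[Theorem~4]{CHMA22}, and its two
recursive calls can run in parallel.
As in \cite{BOGO14}, rounding errors are not analysed.

\section{A worked example}

We close with a case that can be followed by hand.
Let $n_0=2$ and $\ell=1$, and consider
\begin{equation*}
  A = \left(\begin{array}{rr|rr}
    2 & -1 & 0 & 0\\
    -1 & 2 & -1 & 0\\
    \hline
    0 & -1 & 2 & -1\\
    0 & 0 & -1 & 2
  \end{array}\right),\quad
  a = \begin{pmatrix} 0\\ 1\\ 0\\ 0 \end{pmatrix},\quad
  b = \begin{pmatrix} 0\\ 0\\ -1\\ 0 \end{pmatrix},\quad
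  z = \begin{pmatrix} 1\\ 0\\ 0\\ 1 \end{pmatrix}.
\end{equation*}
Forward substitution, applied to $a$ during the setup and to $z$ during
the solve, gives
\begin{equation*}
  u_A = \tfrac19\,(3,6,4,2)^*,\qquad
  y = \tfrac19\,(6,3,5,7)^*.
\end{equation*}
Thus $1+b^*u_A=5/9$ and $b^*y=-5/9$, and (\ref{correction}) yields the
solution $x=y+u_A=(1,1,1,1)^*$.

\end{document}
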